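# ON THE GLOBAL CONVERGENCE OF THE TRAPEZOIDAL NEWTON METHOD FOR CONVEX SEMILINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout [2] studied the third-order trapezoidal Newton method under smallness conditions at the initial point. We ask what the method does when that point is arbitrary. Consider $Lu+g(u)=0$, where $g$ acts pointwise and is $C^1$, convex and nondecreasing, and where $L+d$ has a positive inverse for the relevant coefficients $d\ge0$. M-matrices and the Dirichlet Laplacian are examples. We prove that the undamped method converges from every initial point, and cubically if $g''$ is locally Lipschitz. The maximum-norm error never increases if $L$ obeys the maximum principle. The energy never increases if $L$ is symmetric and positive semidefinite.

The pointwise structure cannot be dropped: we give a convex system in three unknowns on which Newton's method converges globally and the trapezoidal method diverges on an open set. Finally, for M-matrix systems of the above form with nonnegative row sums, we determine all positive quadrature rules whose Newton-type method never increases the error.

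*Mathematics Subject Classification.* 65J15, 65H10, 47H07.

*Key words and phrases.* Newton-type methods, global convergence, convex operator, maximum principle, quadrature rule.

## 1. Introduction

Let $F$ be a continuously Fréchet-differentiable operator from a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We wish to compute a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

Discretized boundary value problems are a main source of such equations. For them a good initial point is often the hardest thing to supply.

Weerakoon and Fernando [15] obtained from the trapezoidal rule the Newton-type method (NTM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\,\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n).$$

Frontini and Sormani [7], [8] showed that other quadrature rules also give methods of order three. Semilocal theorems for (NTM) were given by Wu and Zhao [16] and by Argyros and Hilout [2]. They require the first Newton step to be small relative to the variation of $F'$.

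The test problems in [2] include $x^3-\beta=0$ and a boundary value problem with a pointwise nonlinearity. For convex problems of these types, Newton's method needs no smallness condition. The Newton–Baluev theorem ([4], [11, 13.3.7]; see also [14]) states the following. *If $F:\mathbb R^m\to\mathbb R^m$ is $C^1$, has convex components and a zero, and $F'(u)^{-1}\ge0$ for all $u$, then Newton's method converges from every point.* **Does (NTM) inherit this property?**

The results we know do not answer this question.

- The monotone theory of Newton-like and higher-order methods [1], [3], [12] starts from ordered initial points and keeps each sequence on one side of $x^\star$. The iterates of (NTM) can alternate around $x^\star$ (Remark 2.3).
- The scalar global theorems for Halley's method [10], [13] impose sign conditions involving the third derivative.
- Global convergence can be enforced by regularization, as in [5], but this changes the iteration.

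We work in the following setting. Let $\Omega$ be a compact metric space, possibly finite. Let $\mathcal Y=C(\Omega)$ carry the maximum norm $\|\cdot\|$ and the pointwise order. Let $\mathcal X$ be continuously embedded in $\mathcal Y$, and put

$$F(u)=Lu+g(u),\qquad L\in\mathcal L(\mathcal X,\mathcal Y),\qquad g(u)(\omega)=g(\omega,u(\omega)). \tag{1.2}$$

The function $g(\omega,t)$ and its $t$-derivative $g'(\omega,t)$ are continuous on $\Omega\times\mathbb R$. We identify functions with multiplication operators, so that $F'(u)=L+g'(u)$. Call $d\in\mathcal Y$ *admissible* if $0\le d(\omega)\le\sup_t g'(\omega,t)$ for all $\omega$.

**Conditions 1.1.**

(C1) *Each function $g(\omega,\cdot)$ is convex and nondecreasing.*

(C2) *For each admissible $d$, the operator $L+d:\mathcal X\to\mathcal Y$ is bijective, and $R_d=(L+d)^{-1}$ maps nonnegative functions to nonnegative functions.*

Two further properties are used only where stated.

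(P) *If $u\in\mathcal X$ attains a positive maximum at $\omega$, then $(Lu)(\omega)\ge0$.*

(S) *For some finite Borel measure $\nu$ on $\Omega$, the form $\langle Lu,v\rangle=\int (Lu)\,v\,d\nu$ is symmetric and positive semidefinite on $\mathcal X$.*

Under (S) the *energy* is

$$J(u)=\tfrac12\langle Lu,u\rangle+\int_\Omega\int_0^{u(\omega)}g(\omega,t)\,dt\,d\nu(\omega).$$

In Section 2 we prove that (NTM) converges from every point under Conditions 1.1. No second or third derivative is needed for this. We also show that the Newton–Baluev theorem fails for (NTM) on general convex systems. To our knowledge, these are the first results on the question.

In Section 3 we turn to other positive quadrature rules, applied to M-matrix systems (1.2) with nonnegative row sums. We find a necessary and sufficient condition for the error never to increase. Among all Gauss–Legendre and Gauss–Lobatto rules, the trapezoidal rule turns out to be the only one that never increases either the error or the energy.

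We borrow from the classical theory [11] the inequality $y_n\ge x^\star$ and the use of weighted maximum norms.

## 2. Global Convergence Analysis for (NTM)

Set $\varphi=L^{-1}1\ge0$ and $k=\|\varphi\|$.

**Lemma 2.1.** *Assume Conditions 1.1. Let $d$ be admissible, with $\|d\|\le\Lambda$. Then*

$$|R_dv|\le R_d|v|\le\|v\|\,\varphi\qquad(v\in\mathcal Y), \tag{2.1}$$

$$R_d(d\varphi)\le\frac{k\Lambda}{1+k\Lambda}\,\varphi. \tag{2.2}$$

*If (P) holds, then also*

$$R_d\,d\le1. \tag{2.3}$$

*Moreover, under Conditions 1.1 alone, equation (1.1) has exactly one solution $x^\star\in\mathcal X$.*

*Proof.* From $(L+d)\varphi=1+d\varphi$ we get

$$R_d1+R_d(d\varphi)=\varphi.$$

Hence $R_d1\le\varphi$, which gives (2.1). Since $0\le d\varphi\le k\Lambda$, we have $d\varphi\le\frac{k\Lambda}{1+k\Lambda}(1+d\varphi)$. Applying $R_d$ gives (2.2).

Assume (P), and let $\theta=R_dd$ and $\varepsilon>0$. Suppose that the maximum of $\theta-\varepsilon\varphi$ exceeds $1$. At a maximum point we have $\theta>1$, so

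$$L(\theta-\varepsilon\varphi)=d(1-\theta)-\varepsilon<0$$

there, contrary to (P). Thus $\theta\le1+\varepsilon\varphi$ for every $\varepsilon>0$, and (2.3) follows.

For existence, put $c=\|g(0)\|$, $d=g'(c\varphi)$ and $I=\{u\in\mathcal Y:|u|\le c\varphi\}$. Define $Tu=R_d(du-g(u))$. Since $0\le g'(u)\le d$ on $I$, the map $T$ preserves order on $I$, and $|Tu-Tv|\le R_d(d\,|u-v|)$. Also

$$(L+d)\big(c\varphi-T(c\varphi)\big)=c+g(c\varphi)\ge0,\qquad (L+d)\big(T(-c\varphi)+c\varphi\big)=c-g(-c\varphi)\ge0.$$

So $T$ maps $I$ into itself. By (2.2), it is a contraction for the complete metric $\inf\{a\ge0:|u-v|\le a\varphi\}$. Its fixed point lies in $\mathcal X$ and solves (1.1).

Finally, $F(u)-F(v)=(L+S)(u-v)$, where $S=\int_0^1g'(v+t(u-v))\,dt$ is admissible. This proves uniqueness. $\square$

Given $x_0\in\mathcal X$, define the constants

$$\rho=k\|F(x_0)\|,\qquad \Lambda_0=\|g'(x_0+2\rho)\|,\qquad \rho_1=(2+k\Lambda_0)\rho,$$

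$$\Lambda=\|g'(x_0+\rho_1)\|,\qquad q=\frac{k\Lambda}{1+k\Lambda}<1.$$

**Theorem 2.2.** *Assume Conditions 1.1, and let $x_0\in\mathcal X$ be arbitrary. Then the sequences $\{x_n\}$, $\{y_n\}$ of (NTM) are well defined and converge to $x^\star$ in $\mathcal X$. For all $n\ge0$,*

$$x^\star\le y_n,\qquad x_{n+1}\le y_n, \tag{2.4}$$

$$|x_n-x^\star|\le q^n\,\|F(x_0)\|\,\varphi. \tag{2.5}$$

*Moreover, the following assertions hold.*

(a) *We have $\|x_{n+1}-x^\star\|=o(\|x_n-x^\star\|)$. Suppose in addition that, for all $\omega$ and on the interval $|t-x_0(\omega)|\le\rho_1$, the derivative $g''(\omega,t)$ exists, is bounded by $M$, and is $N$-Lipschitz in $t$. Then, for all $n\ge0$,*

$$\|x_{n+1}-x^\star\|\le\Big(\frac{k^2M^2}{4}+\frac{kN}{12}\Big)\|x_n-x^\star\|^3. \tag{2.6}$$

(b) *If (P) holds, then $\|x_{n+1}-x^\star\|\le\|x_n-x^\star\|$ for all $n\ge0$.*

(c) *If (S) holds, then for all $n\ge0$,*

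$$J(x_{n+1})\le J(x_n)-\tfrac12\big\langle L(x_{n+1}-x_n),\,x_{n+1}-x_n\big\rangle.$$

*Proof.* Write $e_n=x_n-x^\star$, $z_n=y_n-x^\star$, and

$$p_n=g'(x_n),\qquad r_n=g'(y_n),\qquad D_n=\frac{p_n+r_n}{2},\qquad S_n=\int_0^1g'(x^\star+te_n)\,dt.$$

These four functions are admissible, so every step is well defined. We have

$$F(x_n)=(L+S_n)e_n=(L+p_n)(x_n-y_n)=(L+D_n)(x_n-x_{n+1}).$$

Consequently,

$$z_n=R_{p_n}\big((p_n-S_n)e_n\big), \tag{2.7}$$

$$y_n-x_{n+1}=\tfrac12R_{D_n}\big((r_n-p_n)(y_n-x_n)\big), \tag{2.8}$$

$$e_{n+1}=R_{D_n}\big((D_n-S_n)e_n\big). \tag{2.9}$$

Because $g'$ is nondecreasing, the functions to which the inverses are applied in (2.7) and (2.8) are nonnegative. This proves (2.4).

The main step is to compare $S_n$ with $D_n$. At each point of $\Omega$, $S_n$ is a mean of $g'$ between $x^\star$ and $x_n$. Since $x^\star\le y_n$ and $g'\ge0$,

$$0\le S_n\le\max\{p_n,g'(x^\star)\}\le\max\{p_n,r_n\}\le p_n+r_n=2D_n.$$

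Hence $|D_n-S_n|\le D_n$, and (2.9) gives

$$|e_{n+1}|\le R_{D_n}\big(D_n|e_n|\big). \tag{2.10}$$

Assertion (b) follows at once from (2.10) and (2.3).

By (2.1), $|e_0|=|R_{S_0}F(x_0)|\le\|F(x_0)\|\varphi$. By (2.10), (2.2) and induction, every $e_n$ obeys the same bound. Thus

$$\|e_n\|\le\rho,\qquad |x_n-x_0|\le2\rho,\qquad 0\le p_n,\,S_n\le\Lambda_0.$$

Now (2.7) gives $\|z_n\|\le k\Lambda_0\|e_n\|$, so $|y_n-x_0|\le\rho_1$ and $D_n\le\Lambda$. A second induction using (2.10) and (2.2) proves (2.5).

In particular, $e_n$ and $z_n$ tend to $0$ uniformly. So do

$$Le_{n+1}=(D_n-S_n)e_n-D_ne_{n+1}\qquad\text{and}\qquad Lz_n=(p_n-S_n)e_n-p_nz_n.$$

Since $L$ is an isomorphism, both sequences converge in $\mathcal X$.

To prove (a), note from (2.9) and (2.1) that

$$\|e_{n+1}\|\le k\,\|D_n-S_n\|\,\|e_n\|.$$

Here $\|D_n-S_n\|\to0$, by uniform continuity of $g'$ on compact sets. Under the additional hypothesis, $|p_n-S_n|\le\frac M2|e_n|$, so (2.7) gives $\|z_n\|\le\frac{kM}2\|e_n\|^2$. The error bound for the trapezoidal rule then yields

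$$|D_n-S_n|\le\Big|\frac{g'(x_n)+g'(x^\star)}2-S_n\Big|+\frac{|g'(y_n)-g'(x^\star)|}2\le\Big(\frac N{12}+\frac{kM^2}4\Big)\|e_n\|^2.$$

This proves (2.6).

To prove (c), put $v=x_{n+1}-x_n$. Taylor's formula and $F(x_n)=-(L+D_n)v$ give

$$J(x_{n+1})-J(x_n)=-\tfrac12\langle Lv,v\rangle+\int_\Omega v^2\Big(\int_0^1(1-t)\,g'(x_n+tv)\,dt-D_n\Big)d\nu.$$

By (2.4), $x_n+tv\le\max\{x_n,y_n\}$ for $0\le t\le1$. Therefore $g'(x_n+tv)\le2D_n$, and the last integral is nonpositive. $\square$

**Remark 2.3.** The following examples are scalar, with $L=1$.

(a) *The iterates need not be monotone.* For smooth $g$, the proof above gives

$$e_{n+1}=\frac{3F''^2+F'F'''}{12F'^2}(x^\star)\,e_n^3+o(e_n^3).$$

For $g(u)=u+\sqrt{1+u^2}-2-\sqrt2$ we have $x^\star=1$, and the coefficient is negative. Near $x^\star$ the errors therefore alternate in sign.

(b) *Newton's method has neither property (b) nor property (c).* Let $u_+=\max\{u,0\}$, $g(u)=\zeta((u+1)_+^2-1)$ with $\zeta>0$, and $x_0=-1$. Then $x^\star=0$ and $y_0=\zeta$. For large $\zeta$, the Newton step increases both the error and the energy.

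(c) *The linear phase can be long.* Let $g(0)=0$, with $g'=0$ on $(-\infty,-\varepsilon]$ and $g'=\Lambda$ on $[0,\infty)$. As long as $x_n\le-\varepsilon$, we have $y_n=y_0\in[0,\Lambda\varepsilon]$ and

$$x_{n+1}-y_0=\frac{\Lambda}{2+\Lambda}\,(x_n-y_0).$$

Letting $\varepsilon\to0$ shows that the gap $1-q$ in (2.5) is correct up to a factor of two. Newton's method solves this example in two steps, so we do not claim that (NTM) is faster far from the solution.

(d) *Convexity cannot be omitted.* If $g$ is nondecreasing and $g(u)=\pm2$ for $\pm u\ge1$, then $2,-2$ is a cycle of (NTM).

We now give three examples.

**Example 2.4.** Let $\Omega=\{1,\dots,m\}$, and let $L$ be a nonsingular M-matrix, that is, a matrix with nonpositive off-diagonal entries and $L^{-1}\ge0$. Then $L+d$ is again such a matrix for $d\ge0$ [11], so (C2) holds. Property (P) holds if the row sums of $L$ are nonnegative, and (S) holds if $L$ is symmetric.

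Next let $\Omega$ be the closure of a smooth bounded domain, and let $L=-\Delta$. Take for $\mathcal X$ the continuous functions that vanish on the boundary and whose distributional Laplacian lies in $C(\Omega)$, with the graph norm. Then (C2), (P) and (S) hold by standard elliptic theory [9].

**Example 2.5.** Consider

$$u''=\lambda e^u,\qquad u(0)=u(1)=0,\qquad\lambda>0.$$

Theorem 2.2 applies with $k=1/8$, for every $\lambda$ and every $x_0\in\mathcal X$.

To compare with [2], write the problem as $u+L^{-1}(\lambda e^u)=0$ in $C[0,1]$, which does not change the iterates, and take $x_0=0$. The first Newton step has norm

$$\eta=\|R_\lambda\lambda\|=1-\frac1{\cosh(\sqrt\lambda/2)}.$$

Testing on small constant functions shows that the center-Lipschitz constant $M_0$ of [2] is at least $\eta$. For $\lambda\ge16$ we get $M_0\eta\ge\eta^2>1/2$.

Condition (2.6) of [2] implies $M_0\eta\le1/2$. So does condition (3.9) of [2], because its constant $\delta_1$ is at least $1/3$. Thus both criteria fail for all $\lambda\ge16$.

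**Example 2.6.** For $F(x)=x^3-\beta$, Example 3.4 of [2] treats $x_0=1$ and $\beta=0.49$. In fact (NTM) converges for all $\beta>0$ and $x_0>0$.

Indeed, if $x_n>0$, then $y_n\ge\max\{x^\star,2x_n/3\}$, and hence $x_{n+1}\ge7x_n/13$. If also $x_n\le x^\star$, then $x_{n+1}\ge x_n$. So all iterates lie in $[a,\infty)$, where $a=\min\{x_0,7x^\star/13\}$. Replace $F$ on $(-\infty,a]$ by its tangent at $a$, and apply Theorem 2.2 with $L=3a^2$.

We close this section by showing that the hypotheses of the Newton–Baluev theorem alone do not suffice for (NTM).

**Proposition 2.7.** *There is a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ with the following properties.*

(a) *Its components are convex, $F(0)=0$, and every $F'(u)$ is a nonsingular M-matrix with row sums $1$.*

(b) *Newton's method converges from every point.*

(c) *(NTM) is always well defined, but $\|x_n\|\to\infty$ for all $x_0$ in a nonempty open set.*

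*Proof.* Mollify $28(t-9)_+$ with an even kernel supported in $[-\frac12,\frac12]$. The result $\chi$ is smooth, convex and nondecreasing, with

$$\chi(t)=0\quad(t\le\tfrac{17}2),\qquad \chi(t)=28(t-9)\quad(t\ge\tfrac{19}2).$$

Read indices modulo $3$, and define

$$\delta_j(u)=u_j-u_{j-1},\qquad (Au)_j=2u_j-u_{j+1},\qquad F_j(u)=(Au)_j+\chi(\delta_j(u)).$$

Every Jacobian, and every mean of two Jacobians, has nonpositive off-diagonal entries and row sums $1$. This gives (a) and shows that (NTM) is well defined. Assertion (b) follows from the Newton–Baluev theorem.

Let $\iota_j$ be the $j$th unit vector. Let $v^j$ have entries $4,2,1$ in positions $j,j-1,j+1$, respectively. Then

$$Av^j=7\iota_j,\qquad \delta_j(v^j)=2,\qquad \delta_{j-1}(v^j)=1,\qquad\delta_{j+1}(v^j)=-3.$$

Consider the nonempty open sets

$$U_j=\{u:\ \delta_j(u)>108,\ \ \delta_i(u)<0\text{ for }i\ne j\}.$$

Suppose $x_n\in U_j$, and write $\delta=\delta_j(x_n)$. The Newton equation is

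$$Ay_n+28\big(\delta_j(y_n)-9\big)\iota_j=0,$$

so $y_n=4v^j$. All three differences of $y_n$ are at most $8$, whence $F'(y_n)=A$. The second half of the step therefore reads

$$Ax_{n+1}+14\big(\delta_j(x_{n+1})+\delta-18\big)\iota_j=0.$$

Its solution is $x_{n+1}=-\frac25(\delta-18)\,v^j$. Thus $x_{n+1}\in U_{j+1}$, and

$$\delta_{j+1}(x_{n+1})-108=\tfrac65\big(\delta_j(x_n)-108\big).$$

Induction proves (c). $\square$

From the same initial points, Newton's method reaches the solution in two steps, through $4v^j$.

## 3. Global Convergence Analysis for Other Quadrature Rules

A positive quadrature rule on $[0,1]$ is represented by a probability measure $\mu$. It defines the method (QNM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\Big(\int F'\big(x_n+t(y_n-x_n)\big)\,d\mu(t)\Big)^{-1}F(x_n).$$

The third-order methods of [7], [8] arise from rules of mean $1/2$. Let $b$ be the largest point of the support of $\mu$. We assume $b>0$, which excludes only Newton's method.

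Let $\mathcal M$ be the class of finite systems (1.2) that satisfy (C1) and in which $L$ is a nonsingular M-matrix with nonnegative row sums. On this class (QNM) is always well defined.

After a translation we may assume $x^\star=0$ and $g(0)=0$. Write $e=x_0$, $z=y_0$, $w=x_1$, and

$$m_t=e+t(z-e),\qquad p=g'(e),\qquad D=\int g'(m_t)\,d\mu(t).$$

One step of (QNM) is then described by

$$Lz+g(e)+p(z-e)=0,\qquad Lw+g(e)+D(w-e)=0. \tag{3.1}$$

**Lemma 3.1.** *For every system in $\mathcal M$,*

$$w\le z\qquad\text{and}\qquad(1-b)w+bz\ge0. \tag{3.2}$$

*Proof.* By (3.1) and the monotonicity of $g'$,

$$(L+D)(z-w)=(D-p)(z-e)\ge0.$$

Next, (3.1) gives

$$(L+D)\big((1-b)w+bz\big)=\int\big[g'(m_t)m_b-g(e)-p(m_b-e)\big]\,d\mu(t).$$

The integrand equals

$$\big[g'(m_t)m_t-g(m_t)\big]+\big[g(m_t)-g(e)-p(m_t-e)\big]+\big(g'(m_t)-p\big)(b-t)(z-e).$$

The first two terms are nonnegative by convexity and $g(0)=0$. The third is nonnegative for $0\le t\le b$. Since $R_D\ge0$, both inequalities follow. $\square$

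It is useful to weigh positive and negative errors differently. For $0<s<1$ put

$$N_s(e)=\max_i\,\max\Big\{\frac{e_i}{1-s},\,-\frac{e_i}{s}\Big\}.$$

In particular, $N_{1/2}(e)=2\|e\|$.

**Theorem 3.2.** *Let $\mu$ be a probability measure on $[0,1]$ with $b>0$, and let $0<s<1$. The following are equivalent.*

(i) *$N_s(x_1-x^\star)\le N_s(x_0-x^\star)$ for every system in $\mathcal M$ and every $x_0$.*

(ii) *The same holds for the systems in $\mathcal M$ with two unknowns.*

(iii) *The measure $\mu$ satisfies*

$$\mu\big((t,1]\big)\ge s-t\qquad(0\le t<s), \tag{3.3}$$

$$\mu\big([0,t)\big)\ge\Big(1-\frac sb\Big)t\qquad(0<t\le1). \tag{3.4}$$

*If these conditions hold for some $s$, then (QNM) converges from every initial point for every system in $\mathcal M$.*

*Proof.* Clearly (i) implies (ii).

**(iii) implies (i) and convergence.** Condition (3.3) forces $s\le b$, as one sees by trying $t=b$. Hence

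$$\theta:=\frac{1-s/b}{1-s}\in[0,1].$$

For continuous $h\ge0$ on $[0,1]$ we claim that

$$\int h(t)\,d\mu(t)\ge\int_0^sh(t)\,dt\qquad\text{if $h$ is nondecreasing}, \tag{3.5}$$

$$\int h(\theta t)\,d\mu(t)\ge(1-s)\int_0^1h(t)\,dt\qquad\text{if $h$ is nonincreasing}. \tag{3.6}$$

By integration over the level sets of $h$, it suffices to check constants and the indicators of $(\tau,1]$ and $[0,\tau)$, respectively. Constants are immediate. For the indicator of $(\tau,1]$, (3.5) follows from (3.3). For the indicator of $[0,\tau)$, the left side of (3.6) equals $1$ if $\tau>\theta$. If $\tau\le\theta$, it equals $\mu([0,\tau/\theta))$, which is at least $(1-s)\tau$ by (3.4).

Let $\psi$ be a vector such that all entries of $\psi$ and $L\psi$ are positive. We show that, componentwise,

$$-s\psi\le e\le(1-s)\psi\quad\Longrightarrow\quad-s\psi<w<(1-s)\psi. \tag{3.7}$$

Suppose first that $\max_jw_j/\psi_j\ge1-s$, with the maximum attained at $i$. The off-diagonal entries of $L$ are nonpositive, so

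$$(Lw)_i\ge(w_i/\psi_i)(L\psi)_i>0.$$

Omit the index $i$. We have $e\le w\le z$ by (3.2). Therefore (3.5) gives

$$D(w-e)\ge(w-e)\int_0^sg'\big(e+t(w-e)\big)\,dt=g\big((1-s)e+sw\big)-g(e).$$

Also $(1-s)e+sw\ge0$. Hence $g(e)+D(w-e)\ge0$, which contradicts (3.1).

Suppose next that $\min_jw_j/\psi_j\le-s$, with the minimum attained at $i$. Then $(Lw)_i<0$. Omitting the index again, we have $e\ge w$ and, by (3.1),

$$D(e-w)<g(e). \tag{3.8}$$

This forces $e>0$. From $e\le(1-s)\psi$ and $w\le-s\psi$ we get $-w\ge se/(1-s)$. Together with (3.2), this gives

$$e-w\ge\frac e{1-s},\qquad z\ge\frac{1-b}{b}\cdot\frac{se}{1-s}=(1-\theta)e.$$

Thus $m_t\ge(1-\theta t)e$. Applying (3.6) to $h(\tau)=g'((1-\tau)e)$, we find $D\ge(1-s)g(e)/e$. So $D(e-w)\ge g(e)$, contrary to (3.8). This proves (3.7).

Now take $\psi_\varepsilon=1+\varepsilon L^{-1}1$ with $\varepsilon>0$, so that $L\psi_\varepsilon\ge\varepsilon$. Put $V_\varepsilon(e)=N_s(e/\psi_\varepsilon)$, with componentwise division. Applying (3.7) to a multiple of $\psi_\varepsilon$ gives

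$$V_\varepsilon(w)<V_\varepsilon(e)\qquad(e\ne0).$$

Letting $\varepsilon\to0$ proves (i).

With $\varepsilon=1$, the same inequality shows that $\{x_n\}$ is bounded and that $V_1(x_n)$ decreases to a limit. The iteration map is continuous, so one step from a cluster point of $\{x_n\}$ leaves $V_1$ unchanged. Every cluster point is therefore $0$, and $x_n\to0$.

**(ii) implies (iii).** We use systems

$$F_1(u)=u_1+g_1(u_1),\qquad F_2(u)=u_2-u_1+\varepsilon g_2(u_2),$$

with $\varepsilon>0$ and $g_1(0)=g_2(0)=0$. Let $D_1$, $D_2$ be the $\mu$-means of $g_1'$, $g_2'$ along the Newton step. Then

$$w_1=e_1-\frac{e_1+g_1(e_1)}{1+D_1},\qquad w_2-w_1+\varepsilon\big(g_2(e_2)+D_2(w_2-e_2)\big)=0. \tag{3.9}$$

The same equations hold for $z$, with $g_i'(e_i)$ in place of $D_i$. We say that $g_2'$ *rises on* $[a,a']$ if it is continuous and nondecreasing, equals $0$ up to $a$, and equals $1$ from $a'$ on.

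*Case 1: (3.3) fails at $t_0$.* Choose $t_0<t_1<t_2<s$ with $\mu((t_0,1])<s-t_2$, and choose $\varepsilon$ with $t_0(1+\varepsilon)\le t_1$. Take

$$e=(1-s,-s),\qquad g_1(u)=\Big(\frac{u_+}{1-s}\Big)^H\quad(H>2),$$

and let $g_2'$ rise on $[t_1-s,\,t_2-s]$.

We have $(1-s)(1-2/H)\le z_1\le1-s$. Hence $D_1\ge H(1-2/H)^{H-1}$, and $w_1\to1-s$ as $H\to\infty$.

Moreover, $-s\le g_2(-s)\le t_2-s$, and

$$z_2=z_1-\varepsilon g_2(-s)\le1-s+\varepsilon.$$

It follows that $g_2'(e_2+t(z_2-e_2))=0$ for $t\le t_0$. Thus $D_2\le\mu((t_0,1])$. By (3.9),

$$(1+\varepsilon D_2)\big(w_2-(1-s)\big)\ge w_1-(1-s)+\varepsilon\big(s-t_2-\mu((t_0,1])\big).$$

The right side is positive for large $H$. Then $N_s(w)>1=N_s(e)$, so (ii) fails.

*Case 2: (3.4) fails at $t_0$.* Then $s<b$. Put $\zeta_0=s(1-b)/b$, so that $1-s-\zeta_0=1-s/b>0$. Choose $\zeta\in(\zeta_0,1-s)$ and $0<t_1<t_2<t_0$ such that

$$\mu([0,t_0))<t_1\sigma,\qquad\text{where }\sigma=1-s-\zeta.$$

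Take

$$e=(-s,1-s),\qquad g_1(u)=\zeta\Big(\frac{(u+s)_+^2}{s^2}-1\Big)+Hu_+^2\quad(H>0),$$

and let $g_2'$ rise on $[1-s-t_2\sigma,\ 1-s-t_1\sigma]$.

Then $z_1=\zeta$ for every $H$, and

$$D_1\ge2H\int\big(t(s+\zeta)-s\big)_+\,d\mu(t).$$

The integral is positive, because $b(s+\zeta)>s$ and $b$ belongs to the support of $\mu$. Therefore $w_1\to-s$ as $H\to\infty$.

The number $z_2$ does not depend on $H$, and it tends to $\zeta$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $t_0(1-s-z_2)\ge t_2\sigma$. Then $g_2'(e_2+t(z_2-e_2))=0$ for $t\ge t_0$, so $D_2\le\mu([0,t_0))$. Since $g_2(1-s)\ge t_1\sigma$, (3.9) gives

$$(1+\varepsilon D_2)(w_2+s)\le w_1+s-\varepsilon\big(t_1\sigma-\mu([0,t_0))\big).$$

The right side is negative for large $H$. Again $N_s(w)>1=N_s(e)$, and (ii) fails. $\square$

**Corollary 3.3.** *Let $\mu$ have mean $1/2$. Then (QNM) never increases the maximum-norm error on $\mathcal M$ if and only if*

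$$\mu\big([0,t)\big)\ge\Big(1-\frac1{2b}\Big)t\qquad(0<t\le1). \tag{3.10}$$

*Among all Gauss–Legendre and Gauss–Lobatto rules, exactly two satisfy (3.10): the midpoint rule and the trapezoidal rule. Of these two, only the trapezoidal rule never increases the energy of the systems in $\mathcal M$ with symmetric $L$.*

*Proof.* Apply Theorem 3.2 with $s=1/2$. Condition (3.3) is automatic, since

$$\tfrac12=\int\tau\,d\mu(\tau)\le t+\mu((t,1]).$$

This proves the first assertion.

The midpoint rule has $b=1/2$, so it satisfies (3.10). The trapezoidal rule has $b=1$ and $\mu([0,t))=1/2$, so it does too. A Gauss–Legendre rule with at least two nodes has $b>1/2$ and no node at $0$. It violates (3.10) for small $t$.

Consider the Gauss–Lobatto rule with $\ell+1\ge3$ nodes [6]. It has $b=1$ and weight $1/(\ell(\ell+1))$ at $0$. Its interior nodes are $(1-\xi_j)/2$, where the $\xi_j$ are the zeros of $P_\ell'$ and $P_\ell$ is the Legendre polynomial. We have

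$$\sum_j\frac1{1-\xi_j}=\frac{P_\ell''(1)}{P_\ell'(1)}=\frac{(\ell-1)(\ell+2)}4.$$

So the first interior node $t_1$ satisfies

$$t_1\ge\frac2{(\ell-1)(\ell+2)}>\frac2{\ell(\ell+1)}=2\mu([0,t_1)),$$

and (3.10) fails at $t_1$.

The trapezoidal rule never increases the energy, by Theorem 2.2(c). For the midpoint rule take

$$F(u)=u-\tfrac12+16\big(u+\tfrac14\big)_+^2,\qquad x_0=-1.$$

Then $x_1=y_0=1/2$, and $J(x_1)-J(x_0)=\int_{-1}^{1/2}F(u)\,du=9/8>0$. $\square$

**Example 3.4.** Simpson's rule has weights $\frac16,\frac23,\frac16$ at $0,\frac12,1$. By Corollary 3.3, its method can increase the maximum-norm error. However, it satisfies (3.3) and (3.4) with $s=2/3$. Hence it still converges from every point for every system in $\mathcal M$.

**Remark 3.5.** Conditions (3.3) and (3.4) characterize the monotonicity of $N_s$. We have not shown that they are necessary for convergence. For the two-point Gauss–Legendre rule they fail for every $s$, and we do not know whether that method converges globally on $\mathcal M$.

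## Conclusion

Under Conditions 1.1, (NTM) converges from every initial point, with an explicit error bound. Its order is three when $g''$ is locally Lipschitz. No smallness condition of the kind used in [2], [16] is needed for these equations. For general convex systems with M-matrix Jacobians, the conclusion already fails with three unknowns.

On the class $\mathcal M$, we characterized the positive quadrature rules that never increase the error. Among the Gauss–Legendre and Gauss–Lobatto rules, only the trapezoidal rule also never increases the energy when $L$ is symmetric.
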